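# Entanglement and the Existence of Equilibrium

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dahl and Landsburg showed that quantum randomization can give privately informed players a better equilibrium than any classical correlated equilibrium. We show that it can give them an equilibrium where classically there is none. We construct a two-player game, with two actions and a continuum of signals, that has no exact equilibrium in jointly measurable strategies under any classical correlating device. With a pure state of two qubits, the game has an equilibrium if and only if the state is entangled. We then determine how far this phenomenon extends among two-player games with finitely many actions at each signal. A finite-dimensional state supplies an equilibrium to some game that has no classical equilibrium if and only if every direct summand of the state violates a Bell inequality. A single game serves for all such states.

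## 1. Introduction.

The case for quantum strategies in games of private information has rested on comparisons of outcomes. La Mura [LaM] and Dahl and Landsburg [DL] found quantum equilibria that beat every correlated equilibrium in the sense of Aumann [A2]. Further separations appear in [AFRSW] and [AMP], and Wang, Scarpa and Winter [WSW] recently obtained one with an unentangled state. All of these games are finite, so a classical equilibrium always exists.

With infinitely many signals, a sharper separation is possible. We will exhibit one game $\Gamma_0$, with two actions for each player, that has no equilibrium in any classical environment. If the players hold a pair of quantum coins in a pure state $\xi$, as in [DL], then

$$\Gamma_0\text{ has an equilibrium}\iff \xi\text{ is entangled.}\tag{1.1}$$

For mixed states, entanglement is not the right condition, and neither is the violation of a Bell inequality. A state may split into summands that both players can identify without disturbing it. We prove that a finite-dimensional state can restore existence to some game exactly when *every* summand violates a Bell inequality. Moreover, one game $\Gamma$ has an equilibrium in all of these states, so no other example can work for more states than $\Gamma$ does.

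Games without measurable Nash equilibria are due to Simon [Si], Hellman [He], and Simon and Tomkowicz [ST1], [ST2]. One of our components is a variant of Hellman's game. Our contribution is the restoration of equilibrium by entanglement, together with the exact description of the states that achieve it.

Two restrictions should be kept in mind. First, equilibria are exact unless we say otherwise. Section 8 explains why this cannot be avoided. Second, a classical device is independent of the signals, and a strategy is jointly measurable in the signal and the device, as in [A1]. Remark 4.3 relates this to the existence literature.

The paper is arranged as follows.

Section 2 gives a small entry game in which only quantum firms ever enter.

Section 3 fixes the model and states the two theorems.

Section 4 presents a game with no equilibrium in any environment. Section 5 attaches finite games to it in such a way that classically impossible actions restore equilibrium.

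Section 6 proves (1.1), and Section 7 treats arbitrary finite-dimensional states.

Section 8 discusses approximate equilibria. A measurability argument is left to the appendix.

## 2. Three Sites.

The correlations in the following example are those of Mermin's version of Bell's theorem [Me].

**Example 2.1.** Each of two firms is privately offered one of three sites, uniformly and independently. A firm that stays out earns nothing. A firm that enters pays $c=9/20$. If both enter, each receives a further $1$ when their sites differ and $-2$ when their sites coincide. Call this game $\mathbf M$.

Suppose the firms use a classical device. Each realization determines the sets $I,J$ of sites at which they would enter, and their total expected profit is then

$$\tfrac29\big(|I||J|-3|I\cap J|\big)-\tfrac c3\big(|I|+|J|\big).\tag{2.1.1}$$

The first term vanishes if either set is empty or contains all three sites. For sizes $(1,1)$, $(1,2)$, $(2,2)$ it is at most $2/9$, $4/9$, $2/9$ respectively. So (2.1.1) is at most $-1/180$ unless $I=J=\emptyset$. Each firm can guarantee zero, and therefore in equilibrium nobody ever enters.

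Now give the firms the state $(|00\rangle+|11\rangle)/\sqrt2$. For real symmetric matrices $A,B$, the expectation of $A\otimes B$ is $\operatorname{Tr}(AB)/2$. For $x=0,1,2$ let $\Pi_x$ project onto $(\cos\frac{\pi x}3,\sin\frac{\pi x}3)$, so that $\sum_x\Pi_x=\frac32$. Let Firm One enter at site $x$ on the measurement outcome $1-\Pi_x$, and let Firm Two enter at site $y$ on the outcome $\Pi_y$.

The operators giving the profit from entry are then

$$\tfrac12-c-\Pi_x\quad\text{for Firm One},\qquad \Pi_y-\tfrac12-c\quad\text{for Firm Two}.$$

Since $c<1/2$, each firm enters exactly on the positive eigenspace of its operator. This is an equilibrium, and each firm enters half the time.

**Remark 2.2.** The profits here are unimportant. What we will use is that an action with probability *exactly zero* in every classical equilibrium occurs in a quantum one.

## 3. Games and Environments.

**Definition 3.1.** A *game* has two players, standard Borel signal sets, a common prior on pairs of signals, a finite action set at each signal, and bounded Borel payoffs that depend on both signals and both actions. The action set is constant on each cell of a countable Borel partition of the signal set.

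**Definition 3.2.** A *classical environment* is a probability space $\Omega$, independent of the signals, together with a nonempty menu of sub-$\sigma$-fields for each player. A *move* is a family $(f_a)$ of nonnegative random variables, indexed by actions and summing to $1$, all measurable for one $\sigma$-field on the player's menu. Moves $f,g$ produce the actions $(a,b)$ with probability $\mathbb E[f_ag_b]$. A *strategy* assigns a move to each signal $t$, with each $f_a(t,\omega)$ jointly measurable.

A *quantum environment* is a density matrix $\rho$ on a finite-dimensional space $H_1\otimes H_2$. A move for Player $i$ is a family of positive semidefinite operators on $H_i$, called *effects*, indexed by actions and summing to $1$. Moves $A,B$ produce $(a,b)$ with probability $\langle A_a\otimes B_b\rangle$, where $\langle C\rangle=\operatorname{Tr}\rho C$. A strategy is a Borel assignment of moves to signals.

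In either case, an *equilibrium* is a pair of strategies from which neither player can raise his expected payoff by deviating.

As in [DL], a classical player may choose what to observe after seeing his signal. One-element menus give correlated equilibria, and a trivial $\Omega$ gives Nash equilibria. A Nash equilibrium remains an equilibrium in every environment, with both players ignoring the device.

**Definition 3.3.** Given finitely many signals, a *behavior* is a family of distributions $p(a,b\mid x,y)$. It is *deterministic* if each player's action is a function of his own signal, and *local* if it is a mixture of deterministic behaviors. Classical environments produce only local behaviors. A state is *local* if every finite family of moves produces a local behavior. Otherwise it is *nonlocal*, which means that it violates some Bell inequality.

**Definition 3.4.** Let $P,Q$ be orthogonal projections on $H_1,H_2$, and write $P^\perp=1-P$. Suppose that

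$$\rho=(P\otimes Q)\rho(P\otimes Q)+(P^\perp\otimes Q^\perp)\rho(P^\perp\otimes Q^\perp).\tag{3.4.1}$$

Each nonzero term on the right, normalized, is called a *summand* of $\rho$. In particular, $\rho$ is a summand of itself.

**Theorem 3.5.** *There is a game $\Gamma_0$, with two actions for each player, that has no equilibrium in any classical environment, and that has an equilibrium in a pure state of two qubits if and only if the state is entangled. The latter statement also holds when moves are restricted, as in [DL], to pure actions and measurements in an orthonormal basis.*

**Theorem 3.6.** *There is a game $\Gamma$, with finite action sets of unbounded size, that has no equilibrium in any classical environment, and such that the following are equivalent for every finite-dimensional state $\rho$:*

*(i) $\Gamma$ has an equilibrium in $\rho$.*

*(ii) Some game has an equilibrium in $\rho$ but none in any classical environment.*

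*(iii) Every summand of $\rho$ is nonlocal.*

**Remark 3.7.** A pure state or a state of full rank is its own only summand. For such states, $\Gamma$ has an equilibrium exactly when a Bell inequality can be violated. Separable states can improve payoffs [WSW], but they can never restore existence. Neither can the entangled local states of Barrett [Ba].

## 4. The Telephone Game.

Hellman's game [He] asks a player to match or mismatch an opponent whose signal is a shift of his own. We use that device with a continuously distributed bias, which lets an envelope argument handle all environments at once.

**Definition 4.1.** Let $\mu$ be the distribution of a sequence
$$t=((s_1,h_1),(s_2,h_2),\dots)$$
with all entries independent, $s_j$ uniform on $\{-1,1\}$, and $h_j$ uniform on $[-1,1]$. Let $\sigma$ be the shift, and write $t=(s,h,t')$ with $t'=\sigma t$.

In the *telephone game*, Nature draws $t$, and a fair coin makes one player the listener and the other the speaker. The listener's signal is $t$ and the speaker's is $t'$. Neither is told his role, although the pair of signals almost surely determines it. Actions are $\pm1$. If the listener plays $a$ and the speaker plays $b$, the listener receives $a(sb-h)$ and the speaker receives $0$.

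**Lemma 4.2.** *The telephone game has no equilibrium in any classical or quantum environment.*

**Proof.** Suppose there is one. We first represent the two strategies by maps $u,v$ into the unit ball of a real Hilbert space with a distinguished unit vector $e$.

In the classical case, use $L^2(\Omega)$, put $e=1$, and represent a move $f$ by $f_{+}-f_{-}$. A jointly measurable function involves only a countably generated $\sigma$-field on $\Omega$. We may therefore take the Hilbert space to be separable, and $u,v$ are Borel.

In the quantum case, use the real Hilbert–Schmidt inner product and put $e=\sqrt\rho$. Represent Player One's move $A$ by $((A_+-A_-)\otimes1)\sqrt\rho$, and Player Two's moves likewise.

In both cases the mean actions are $m_1(t)=u(t)\cdot e$ and $m_2(t)=v(t)\cdot e$. The four numbers $(e\pm u)\cdot(e\pm v)$ are nonnegative, since they are four times the outcome probabilities. Player One's payoff is
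$$\tfrac12\int u(t)\cdot\big(sv(t')-he\big)\,d\mu .$$

Let $\mathcal U$ consist of $\pm e$ and the values of $u$. For fixed $(s,t')$ put
$$V(h)=\sup_{w\in\mathcal U}\ w\cdot\big(sv(t')-he\big).$$
Player One can switch to any fixed element of $\mathcal U$ on any Borel set of signals. Applying this to a countable dense subset of $\mathcal U$, we see that $u(t)$ attains the supremum for almost every $t$.

The function $V$ is convex and Lipschitz, so it follows that $V'(h)=-m_1(s,h,t')$ almost everywhere. By the nonnegativity noted above, the supremum is attained at $e$ when $h=-1$ and at $-e$ when $h=1$. Thus $V(\mp1)=1\pm sm_2(t')$, and

$$\tfrac12\int_{-1}^1m_1(s,h,t')\,dh=sm_2(t')\tag{4.2.1}$$

for almost every $(s,t')$.

Jensen's inequality now gives $\int m_1^2\,d\mu\ge\int m_2^2\,d\mu$. Exchanging the players gives the reverse inequality. Equality forces $m_1(t)=sm_2(t')$ almost everywhere. Hence $V(h)=1-hsm_2(t')$, and
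$$u(t)\cdot sv(t')=V(h)+hm_1(t)=1 .$$
So, almost everywhere, $u(t)$ is a unit vector equal to $sv(\sigma t)$. Likewise $v(t)=su(\sigma t)$.

Iterating, $u(t)=s_1\cdots s_{2n}\,u(\sigma^{2n}t)$ almost everywhere. The sign $s_{2n}$ is independent of the first $2n-1$ pairs and of $\sigma^{2n}t$, so the conditional expectation of $u$ given those pairs is zero. Since $n$ is arbitrary, $u=0$ almost everywhere, a contradiction. ∎

**Remark 4.3.** Cotter [C] and Stinchcombe [St] state existence theorems for correlated equilibrium with general signal spaces. The second paper refutes a step in the first and gives a different argument, using nonstandard analysis. By Lemma 4.2, no such theorem holds under the independence and joint measurability requirements of Definition 3.2. We have not determined where the formulation or argument of [St] departs from these requirements, and we make no claim about weaker notions of strategy.

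## 5. Forbidden Actions.

**Definitions 5.1.** A *small game* has finitely many signals, drawn uniformly and independently, and rational payoffs. Up to relabeling, there are countably many small games.

A behavior in a small game is *obedient* if no player, at any signal, gains by replacing his action with a function of that action. By linearity, he cannot gain from a random replacement either. Every equilibrium behavior is obedient.

An action is *forbidden* at a signal if it has probability zero there in every local obedient behavior. (This is the notion of Nau and McCardle [NM] of an action that is not jointly coherent, applied to the agent normal form; see [F].)

A *flag* of $\rho$ is an effect assigned to a forbidden action in some equilibrium, in $\rho$, of a small game.

For example, entry is forbidden in $\mathbf M$, and the projections $1-\Pi_x$ are flags of the state in Example 2.1.

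**Construction 5.2.** Let $\mathcal C$ be a nonempty family of small games. List it as $\mathbf G_1,\mathbf G_2,\dots$, with each member appearing infinitely often and with payoffs scaled into $[-1,1]$. Signals in $\mathbf G_n$ are tagged with $n$.

In the game $\Gamma(\mathcal C)$, Nature draws $n$ with probability $2^{-n}$ and then chooses one of three equally likely rounds:

a) The telephone game is played.

b) The game $\mathbf G_n$ is played.

c) A fair coin makes one player the inspector. He receives a telephone signal drawn from $\mu$, while his opponent receives an independent uniform signal of $\mathbf G_n$. If the opponent takes an action forbidden in $\mathbf G_n$, the inspector's payoff is his own action $a=\pm1$. All other payoffs are zero.

Each player sees only his own signal.

**Proposition 5.3.**

*a) $\Gamma(\mathcal C)$ has no equilibrium in any classical environment.*

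*b) Suppose that, for one of the players $i$, the ranges of the flags of $\rho$ arising from games in $\mathcal C$ span $H_i$. Then $\Gamma(\mathcal C)$ has an equilibrium in $\rho$.*

**Proof.** A player holding a signal of $\mathbf G_n$ is paid only in round b). The equilibrium conditions at those signals are therefore exactly those of $\mathbf G_n$.

In a classical equilibrium, the behavior in each $\mathbf G_n$ is thus local and obedient, so forbidden actions have probability zero. The inspector then earns zero whatever he does. The moves at telephone signals must form an equilibrium of the telephone game, contrary to Lemma 4.2. This proves a).

For b), we may take $i=2$ by symmetry. Choose finitely many flags whose ranges span $H_2$, and assign the corresponding equilibria to distinct games on the list. Assign a Nash equilibrium to each remaining $\mathbf G_n$.

Let $F_j$ be the sum of Player $j$'s forbidden effects, averaged over $n$ and over his signal in $\mathbf G_n$. Then $F_2\ge\eta$ for some $\eta>0$.

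Describe a move at a telephone signal by the difference of its two effects, which is a Hermitian contraction. If the players use $A(t)$ and $B(t)$, Player One's payoff from telephone signals is
$$\tfrac16\int\big\langle A(t)\otimes(sB(t')-h+F_2)\big\rangle\,d\mu .$$
A best response at $t$ is therefore $R_1(s,h,B(t'))$, where
$$R_1(s,h,B)=\operatorname{sgn}\operatorname{Tr}_2\big[\rho\,\big(1\otimes(sB-h+F_2)\big)\big],\qquad \operatorname{sgn}0=1 .$$
Define $R_2$ symmetrically. Both maps are Borel. If $h\le-1+\eta$, then $sB-h+F_2\ge0$, and so $R_1(s,h,B)=1$ *whatever $B$ is*.

Put $A^0=B^0=1$ and
$$A^{k+1}(t)=R_1(s,h,B^k(t')),\qquad B^{k+1}(t)=R_2(s,h,A^k(t')).$$
Consider the sequences $t$ with $h_j\le-1+\eta$ for infinitely many odd $j$ and infinitely many even $j$. They form a shift-invariant Borel set of full measure. For such $t$, unwinding the recursion reaches a step at which $R_1$ ignores its last argument. Hence $A^k(t)$ and $B^k(t)$ are eventually constant.

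The limits, extended by $1$ off this set, are Borel strategies and are best responses to each other almost everywhere. ∎

## 6. Two Coins.

Example 2.1 supplies flags for maximally entangled coins. For the other entangled states we use impossible outcomes, in the manner of Hardy [Ha].

**Example 6.1.** For rational $\delta>0$, define a small game $\mathbf N_\delta$ in which all actions are $0$ or $1$.

Player One has two signals, "choose" and "bet". At "choose" he takes an action $a$ and is paid nothing.

Player Two has a signal $y\in\{0,1\}$, and his action $b=1$ is a claim that $a=y$. He loses $1$ if he makes the claim while Player One is at "choose" and plays $a\ne y$. Otherwise he is paid nothing.

At "bet", Player One receives $0$ from action $0$ and $2b-1-\delta$ from action $1$.

Write a local obedient behavior as a mixture of deterministic ones, with $b_y$ denoting Player Two's action at $y$. He can guarantee zero, so almost surely $b_y=1$ implies $a=y$. Therefore $b_0+b_1\le1$, and betting pays $b_0+b_1-1-\delta\le-\delta$. So action $1$ is forbidden at "bet".

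**Lemma 6.2.** *Let $\xi=\lambda_0|00\rangle+\lambda_1|11\rangle$ be a unit vector with $\lambda_0,\lambda_1$ positive and unequal. Then Player One has two flags whose ranges span $H_1$, both arising from equilibria of a game $\mathbf N_\delta$ in which all effects are projections.*

**Proof.** Put $D=\operatorname{diag}(\lambda_0,\lambda_1)$. For real symmetric $A,B$ we have $\langle A\otimes B\rangle=\operatorname{Tr}(ADBD)$.

Let $\theta=\pi/8$. At "choose", let Player One measure in the basis $e_0=(\cos\theta,\sin\theta)$, $e_1=(-\sin\theta,\cos\theta)$. Let Player Two make his claim at $y$ on the projection $B_y$ onto $D^{-1}e_y$. This vector is orthogonal to $De_{1-y}$, so he is never wrong and earns his maximum payoff of zero.

The matrix $K=B_0+B_1-1$ has trace zero. Its off-diagonal entry is
$$\lambda_0\lambda_1\sin\theta\cos\theta\left(\frac1{\lambda_1^2\cos^2\theta+\lambda_0^2\sin^2\theta}-\frac1{\lambda_1^2\sin^2\theta+\lambda_0^2\cos^2\theta}\right)\ne0 .$$
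For small $\delta$, the matrix $D(K-\delta)D$ therefore has one positive and one negative eigenvalue, and it is not diagonal. Its positive eigenvector $(p,q)$ has $pq\neq0$. Betting on the projection onto this vector is Player One's best response, which completes an equilibrium.

Replacing $\theta$ by $-\theta$ changes only the sign of the off-diagonal entries of $K$. This gives a second equilibrium, whose flag projects onto $(p,-q)$. The two vectors span $H_1$. ∎

**Proof of Theorem 3.5.** Let $\Gamma_0=\Gamma(\mathcal C)$, where $\mathcal C$ consists of $\mathbf M$ and the games $\mathbf N_\delta$. There are two actions at every signal. By Proposition 5.3a) there is no classical equilibrium.

In a product state the players' outcomes are independent, and pure actions are available as deviations. An equilibrium would thus be a Nash equilibrium, so none exists.

After local changes of basis, an entangled pure state is either the state of Example 2.1 or a state as in Lemma 6.2. In both cases Player One's flags span $H_1$, and Proposition 5.3b) gives an equilibrium.

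In the unused games on the list, we can take the pure equilibrium in which nobody enters, claims or bets. Then every effect in the construction is a projection. On a qubit, such a move is a pure action or a measurement in an orthonormal basis. ∎

## 7. General States.

Throughout this section we shrink each $H_i$ to the support of the corresponding marginal of $\rho$. This affects neither equilibria nor condition (iii).

**Observation 7.1.** Under (3.4.1), each payoff is a weighted sum of payoffs in the summands, computed from the compressions of the moves to the corresponding subspaces. By taking direct sums, a player can choose these compressions independently. Hence a pair of strategies is an equilibrium in $\rho$ if and only if it compresses to an equilibrium in each of these summands.

**Lemma 7.2.** *A game that has an equilibrium in a local state has an equilibrium in some classical environment.*

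**Proof.** This is carried out in the appendix.

These two facts will give the necessity of (iii). For sufficiency, we must turn an arbitrarily slight Bell violation into an action that classical players *never* take. We let the players choose how much to stake on the Bell expression, and penalize them for unequal stakes.

**Construction 7.3.** Let Player One have signals $X\cup\{*\}$ and Player Two have signals $Y$, all finite. At $x\in X$ and $y\in Y$ they give answers $a$ and $b$ from finite sets. At $*$, Player One gives an answer $z=\pm1$. Given rational coefficients $\beta(x,y,a,b)$ and $\beta_0(y,z,b)$, the *score* of a behavior is
$$\operatorname{avg}_{x,y}\mathbb E[\beta\mid x,y]+\operatorname{avg}_y\mathbb E[\beta_0\mid *,y].$$

Assume that every deterministic behavior has negative score. After scaling, $\max|\beta|+\max|\beta_0|\le1$, and these scores are at most $-\gamma$ for some rational $\gamma\in(0,1]$. Put $\varepsilon=\gamma/4$.

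We define a small game $\mathbf S_N$. Along with their answers at $x\in X$ and $y\in Y$, the players choose stakes $k,l\in\{0,\dots,N\}$. Both receive
$$\varepsilon\, l(l+1)\beta-(k-l)^2-k-l .$$
At $(*,y)$, Player One receives $0$ and Player Two receives $|X|\,\varepsilon\, l(l+1)\beta_0$.

Let $\Phi$ be Player Two's expected payoff multiplied by $(|X|+1)/|X|$.

**Lemma 7.4.**

*a) Every local behavior in $\mathbf S_N$ has $\Phi\le0$, and every action with a positive stake is forbidden.*

*b) Suppose some moves in $\rho$ have positive score. Then for large $N$, the game $\mathbf S_N$ has an equilibrium in $\rho$ with $\Phi>0$ and with the given move at $*$.*

**Proof.** Consider a deterministic behavior, with actions $(k_x,a_x)$, $(l_y,b_y)$ and $z$. Put $w=\beta+\beta_0$ and
$$U=\varepsilon\, l(l+1)w-(k-l)^2-k-l,\qquad W=\varepsilon\, l^2w-(k-l)^2 .$$
With averages taken over $X\times Y$, we have $\Phi=\operatorname{avg}U\le\operatorname{avg}W$.

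Let $m=\operatorname{avg}k_x$ and $d=(\operatorname{avg}(l_y-m)^2)^{1/2}$. Then $\operatorname{avg}(k_x-l_y)^2\ge d^2$. Also
$$\operatorname{avg}l^2w\le-\gamma m^2+\operatorname{avg}|l^2-m^2|\le-\gamma m^2+2md+d^2 .$$
Using $2md\le\gamma m^2/2+2d^2/\gamma$, we obtain

$$\operatorname{avg}W\le-\frac{\gamma^2m^2}8-\frac{d^2}4 .\tag{7.4.1}$$

The right side is negative unless all stakes are zero. In particular, $\Phi\le0$ on local behaviors.

Now take a mixture of deterministic behaviors that is obedient. Player One does not gain by lowering his stake from $k$ to $k-1$ with probability $k/N$. Nor does Player Two gain by lowering $l$ with probability $l/N$. Direct computation gives
$$k\big[U(k,l)-U(k-1,l)\big]+l\big[U(k,l)-U(k,l-1)\big]=2W .$$
Adding the two obedience conditions therefore yields $\mathbb E\operatorname{avg}W\ge0$. By (7.4.1), all stakes vanish almost surely. This proves a).

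For b), let $r>0$ be the score of the given moves. Using them with $k=l=N$ gives $\Phi=\varepsilon N(N+1)r-2N$, which is positive for large $N$.

Hold the move at $*$ fixed, and maximize $\Phi$ over the compact set of all the other moves. At a maximum, Player Two is best responding. Player One is indifferent at $*$, and his moves at the signals in $X$ affect the two players' payoffs equally. So he is best responding too. ∎

It is not enough to have one nonzero flag. The flags must span, and a maximizer in Lemma 7.4 may place its stakes on only part of the state. The next result shows that a local summand is the only obstacle.

**Proposition 7.5.** *If every summand of $\rho$ is nonlocal, then the ranges of Player Two's flags span $H_2$.*

**Proof.** Let $P$ and $Q$ project onto the spans of the ranges of Player One's and Player Two's flags, taken over all small games.

**Claim:** $\langle P^\perp\otimes Q\rangle=\langle P\otimes Q^\perp\rangle=0$.

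Let $F$ be a flag of Player Two, belonging to an action $b$ at a signal $y\in Y$ of some small game. Give Player One a new signal, against which Player Two is paid nothing. At this signal, action $0$ pays Player One nothing. Action $1$ costs him a rational $\delta>0$, and pays $|Y|$ if Player Two has signal $y$ and plays $b$.

Incentives at the old signals are unchanged. So $b$ is still forbidden at $y$, and consequently the new action $1$ is forbidden.

Extend the equilibrium by a best response at the new signal, and let $E$ be its effect for action $1$. Then $E$ is a flag, so $E\le P$. Comparison with always playing $1$ gives
$$\langle E\otimes F\rangle-\delta\langle E\otimes 1\rangle\ge\langle1\otimes F\rangle-\delta .$$
Hence $\langle P^\perp\otimes F\rangle\le\langle(1-E)\otimes F\rangle\le\delta$. Since $\delta$ is arbitrary, $\langle P^\perp\otimes F\rangle=0$.

Some finite sum of flags dominates a positive multiple of $Q$, so $\langle P^\perp\otimes Q\rangle=0$. The other half of the claim is symmetric.

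By the claim, $\rho$ is supported on the range of $P\otimes Q+P^\perp\otimes Q^\perp$. Suppose that $Q^\perp\ne0$. Then $\langle P^\perp\otimes Q^\perp\rangle=\langle1\otimes Q^\perp\rangle>0$. There are two cases.

**Case 1:** $(P\otimes Q)\rho(P^\perp\otimes Q^\perp)=0$.

Then (3.4.1) holds, and the summand $\rho'$ on the range of $P^\perp\otimes Q^\perp$ is nonlocal. Separate one of its behaviors from the polytope of local behaviors by a rational hyperplane. This gives coefficients $\beta$, with $\beta_0=0$, to which Lemma 7.4b) applies in $\rho'$.

In the resulting equilibrium $\Phi>0$, so Player Two has a nonzero effect with a positive stake. Take the direct sum of this equilibrium with a Nash equilibrium on the other summand, if there is one. By Observation 7.1 the result is an equilibrium in $\rho$. It has a flag whose range is not contained in that of $Q$, a contradiction.

**Case 2:** $(P\otimes Q)\rho(P^\perp\otimes Q^\perp)\ne0$.

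Choose unit vectors $p,q,p',q'$ in the ranges of $P,Q,P^\perp,Q^\perp$, with phases such that $\langle pq|\rho|p'q'\rangle>0$. Put
$$Z_1=P-P^\perp,\qquad C_1=|p\rangle\langle p'|+|p'\rangle\langle p|,$$
and define $Z_2,C_2$ likewise from $Q,q,q'$. By the claim,
$$\langle Z_1\otimes Z_2\rangle=1,\qquad \kappa:=\langle C_1\otimes C_2\rangle=2\langle pq|\rho|p'q'\rangle>0 .$$

We now violate the CHSH inequality [CHSH], as in Gisin's argument [G]. Let $X$ be a single signal, let $Y=\{-1,1\}$, and let all answers be $\pm1$. Take a rational $\tau$ with $1<\tau<\sqrt{1+\kappa^2}$, and put
$$\beta=yab-\tau,\qquad\beta_0=zb .$$
A deterministic behavior scores
$$\tfrac12\big[a(b_1-b_{-1})+z(b_1+b_{-1})\big]-\tau\le1-\tau<0 .$$

Describing moves by differences of effects, let Player One use $Z_1$ at $*$ and $C_1$ at his other signal. Let Player Two use $(Z_2+y\kappa C_2)/\sqrt{1+\kappa^2}$, which is a contraction because $Z_2$ and $C_2$ anticommute. The score is $\sqrt{1+\kappa^2}-\tau>0$.

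Lemma 7.4b) gives an equilibrium with $\Phi>0$ in which the move at $*$ is still $Z_1$. Each of Player Two's effects with a positive stake is a flag, so by the claim it never occurs together with $z=-1$. When his stake is zero, $z$ has no effect on payoffs. We may therefore replace the move at $*$ by the constant $z=1$ without changing $\Phi$.

After this replacement, Player One measures at only one signal, and the behavior is local. Indeed, one can draw his action at that signal first, and then draw Player Two's action at each $y$ from its conditional distribution. Lemma 7.4a) gives $\Phi\le0$, a contradiction. ∎

**Proof of Theorem 3.6.** Let $\Gamma=\Gamma(\mathcal C)$, where $\mathcal C$ is the family of all small games. By Proposition 5.3a) it has no classical equilibrium, so (i) implies (ii).

Suppose $\rho$ has a local summand. By Observation 7.1 and Lemma 7.2, every game with an equilibrium in $\rho$ has a classical equilibrium. So (ii) implies (iii).

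Finally, (iii) implies (i) by Propositions 7.5 and 5.3b). ∎

**Remark 7.6.** Any one state needs only finitely many small games. The game in (ii) can therefore be chosen with action sets of bounded size.

## 8. Approximate Equilibria.

In an *$\epsilon$-equilibrium*, no deviation raises a player's ex ante expected payoff by more than $\epsilon$.

**Remark 8.1.** Known results limit how much more can be asked of such examples. With a fixed finite action set, a Nash equilibrium exists whenever the prior is absolutely continuous with respect to the product of its marginals [MW]. So a singular prior is needed.

Exactness is needed as well. With a fixed finite action set, the strategies that use no device form a bounded closed convex subset of a Hilbert space. Payoffs are linear in each strategy, with bounded gradients. Online gradient ascent therefore has average regret $O(M^{-1/2})$ after $M$ rounds [Z].

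The reduction of [DDFG] (see also [PR]) turns this into a rule that plays finite mixtures and has average swap regret $O(M^{-1/2}+1/d)$ after $M^d$ rounds. Let both players follow this rule, and let a device recommend their strategies from a random round. This yields a classical $\epsilon$-equilibrium for any $\epsilon>0$.

Approximate *Nash* equilibria, however, can be excluded. We use the result of [ST2] that there is a two-player game $\mathbf G_0$ with finite action sets that has no measurable Nash $\epsilon_0$-equilibrium for some $\epsilon_0>0$.

**Proposition 8.2.** *There is a game with action sets of bounded size that has no equilibrium in any classical environment, has no Nash $\epsilon$-equilibrium for some $\epsilon>0$, and has an exact equilibrium with one maximally entangled pair of qubits.*

**Proof.** Let $\mathbf G'$ be the game in which a public fair coin selects $\mathbf G_0$ or the telephone game, with payoffs rescaled into $[0,1]$. Nature chooses among three equally likely rounds: $\mathbf G'$, $\mathbf M$, and an inspection.

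In the inspection, a randomly chosen player receives a signal from his marginal in $\mathbf G'$, and his opponent independently receives a uniform site. The first player is paid $4$ if he takes the first action in his action set and the opponent enters. All other payoffs in this round are zero.

In the quantum equilibrium of Example 2.1, each player's entry effects average to the scalar $\frac12$. Per unit of signal probability in $\mathbf G'$, the first action then earns a bonus of $\frac16\cdot4\cdot\frac12=\frac13$, while any other action gains at most $\frac13$ from $\mathbf G'$ itself. So always taking the first action at these signals completes an equilibrium.

In a classical equilibrium nobody enters. We would then have an equilibrium of the telephone game, which is impossible.

In a Nash $\epsilon$-equilibrium, each player's payoff in $\mathbf M$ is at least $-3\epsilon$. By (2.1.1), entry has probability $O(\epsilon)$, so inspections are worth $O(\epsilon)$ whatever the inspector does. The strategies therefore restrict to a Nash $O(\epsilon)$-equilibrium of $\mathbf G_0$. This is impossible for small $\epsilon$. ∎

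## Appendix: Proof of Lemma 7.2.

Locality concerns finitely many moves at a time. We need one classical model for all moves, depending measurably on the move.

Let $\rho$ be local. For each player and each $m$, choose a countable dense subset of the compact set of moves with $m$ outcomes. Let $\Lambda$ be the compact metrizable space of assignments of an outcome to every chosen move.

Consider the condition on a probability measure on $\Lambda$ that a chosen pair $A,B$ have outcome distribution $\langle A_a\otimes B_b\rangle$. Each such condition is weakly closed, and locality says that any finitely many can be met together. By compactness, one measure meets them all.

For a chosen move $A$, let $f^A\in L^2(\Lambda)^m$ be the vector of indicator functions of its outcomes. It lies in the set of $m$-tuples of nonnegative functions summing to $1$, which is compact and metrizable in the weak topology.

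The closure of the set of pairs $(A,f^A)$ is compact and projects onto the set of all that player's moves with $m$ outcomes. By the measurable selection theorem [KR], it contains the graph of a Borel map $A\mapsto g^A$.

Given moves $A,B$ of the two players, take sequences of chosen moves with $(A^j,f^{A^j})\to(A,g^A)$ and $(B^k,f^{B^k})\to(B,g^B)$. Taking the weak limits one at a time gives

$$\mathbb E[g^A_ag^B_b]=\lim_k\lim_j\mathbb E\big[f_a^{A^j}f_b^{B^k}\big]=\langle A_a\otimes B_b\rangle.\tag{A.1}$$

Since $L^2(\Lambda)$ is separable, $A\mapsto g^A$ is Borel for the norm topology and has a version $g^A(\lambda)$ that is jointly measurable in $(A,\lambda)$.

Put $\Omega=\Lambda\times[0,1]^2$, with independent uniform coordinates $r_1,r_2$. Use $r_i$ to draw an outcome $O^A$ from the probability vector $g^A(\lambda)$, by inverting its distribution function. Let Player $i$'s menu consist of the $\sigma$-fields generated by the individual variables $O^A$, as $A$ ranges over his moves.

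Given an equilibrium in $\rho$, let each player use $O^{A(t)}$ wherever he used $A(t)$. These strategies are jointly measurable, and by (A.1) they yield the same payoffs.

Any move in the new environment has the form $f_c=\pi(c\mid O^A)$ for some quantum move $A$ and stochastic matrix $\pi$. By (A.1), at every signal it earns the same conditional payoff as the quantum move with effects $\sum_a\pi(c\mid a)A_a$. Deviations to a countable dense set of moves show that the quantum equilibrium strategy is optimal among all quantum moves at almost every signal. Hence no classical deviation is profitable. ∎

## References

[A1] R. Aumann, "Mixed and Behavior Strategies in Infinite Extensive Games", in *Advances in Game Theory*, Annals of Math. Studies 52 (1964).

[A2] R. Aumann, "Subjectivity and Correlation in Randomized Strategies", *J. Math. Econ.* 1 (1974).

[AFRSW] V. Auletta, D. Ferraioli, A. Rai, G. Scarpa and A. Winter, "Belief-Invariant and Quantum Equilibria in Games of Incomplete Information", arXiv:1605.07896.

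[AMP] A. Abbott, M. Mhalla and P. Pocreau, "Improving Social Welfare in Non-cooperative Games with Different Types of Quantum Resources", *Quantum* 8 (2024).

[Ba] J. Barrett, "Nonsequential Positive-Operator-Valued Measurements on Entangled Mixed States Do Not Always Violate a Bell Inequality", *Phys. Rev. A* 65 (2002).

[C] K. Cotter, "Correlated Equilibrium in Games with Type-Dependent Strategies", *J. Econ. Theory* 54 (1991), 48–69.

[CHSH] J. Clauser, M. Horne, A. Shimony and R. Holt, "Proposed Experiment to Test Local Hidden-Variable Theories", *Phys. Rev. Letters* 23 (1969), 880–884.

[DDFG] Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich, "From External to Swap Regret 2.0: An Efficient Reduction for Large Action Spaces", *Proc. STOC* (2024).

[DL] G. Dahl and S. Landsburg, "Quantum Strategies", arXiv:1110.4678.

[F] F. Forges, "Five Legitimate Definitions of Correlated Equilibrium in Games with Incomplete Information", *Theory and Decision* 35 (1993).

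[G] N. Gisin, "Bell's Inequality Holds for All Non-product States", *Phys. Letters A* 154 (1991).

[Ha] L. Hardy, "Nonlocality for Two Particles without Inequalities for Almost All Entangled States", *Phys. Rev. Letters* 71 (1993).

[He] Z. Hellman, "A Game with No Bayesian Approximate Equilibria", *J. Econ. Theory* 153 (2014), 138–151.

[KR] K. Kuratowski and C. Ryll-Nardzewski, "A General Theorem on Selectors", *Bull. Acad. Polon. Sci.* 13 (1965).

[LaM] P. La Mura, "Correlated Equilibria of Classical Strategic Games with Quantum Signals", *Int. J. Quantum Information* 3 (2005), 183–188.

[Me] N. D. Mermin, "Bringing Home the Atomic World: Quantum Mysteries for Anybody", *Amer. J. Physics* 49 (1981).

[MW] P. Milgrom and R. Weber, "Distributional Strategies for Games with Incomplete Information", *Math. Oper. Res.* 10 (1985), 619–632.

[NM] R. Nau and K. McCardle, "Coherent Behavior in Noncooperative Games", *J. Econ. Theory* 50 (1990).

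[PR] B. Peng and A. Rubinstein, "Fast Swap Regret Minimization and Applications to Approximate Correlated Equilibria", *Proc. STOC* (2024).

[Si] R. Simon, "Games of Incomplete Information, Ergodic Theory, and the Measurability of Equilibria", *Israel J. Math.* 138 (2003), 73–92.

[ST1] R. Simon and G. Tomkowicz, "A Bayesian Game without ε-Equilibria", arXiv:1702.02090.

[ST2] R. Simon and G. Tomkowicz, "A Measure Theoretic Paradox from a Continuous Colouring Rule", arXiv:2203.11158.

[St] M. Stinchcombe, "Correlated Equilibrium Existence for Infinite Games with Type-Dependent Strategies", *J. Econ. Theory* 146 (2011), 638–655.

[WSW] Y. X. Wang, G. Scarpa and A. Winter, "Playing Bayesian Games Better with Separable Quantum States than with Any Classical Correlation", arXiv:2607.09477.

[Z] M. Zinkevich, "Online Convex Programming and Generalized Infinitesimal Gradient Ascent", *Proc. ICML* (2003).
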